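# Mixtures of $k$ Plackett–Luce Models Are Identifiable from $2k$ Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Plackett–Luce models are a standard description of heterogeneous preferences, but it has not been known how many items must be ranked before their components are determined. Zhao, Piech and Xia (2016) showed that $2k-1$ items are too few for $k$ components. They proved that $2k$ items suffice when $k=2$ and conjectured the same for every $k$. We prove their conjecture by showing that any $m$ distinct Plackett–Luce distributions on $m$ items are linearly independent. The argument also gives exact thresholds for partial rankings: it is enough to observe the top $2k-1$ positions, or rankings of subsets of size $2k$. No genericity or separation is assumed. The proof remains valid as components collide, which yields the minimax rate $n^{-1/(4k-2)}$ for estimating the mixing measure from $n$ rankings. For fixed $k$, a polynomial-time estimator attains this rate with logarithmic dependence on the number of items.

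## 1 Introduction

The Plackett–Luce (PL) model generates a ranking by repeatedly drawing the next item from a softmax over the remaining items. Populations with several types of preference are modeled by mixtures of PL models. Their components have been interpreted as voting blocs (Gormley & Murphy, 2008) and as competing objectives in language-model alignment (Li et al., 2026). Such interpretations require that the data determine the components. How long must the rankings be for this to hold?

A family of mixtures is *identifiable* if different mixing measures always produce different distributions of the observations. Zhao et al. (2016) proved that $k$-component PL mixtures on $m$ items are not identifiable when $m\le 2k-1$. They proved identifiability for $k=2$ and $m\ge4$ by a case analysis, and conjectured that their bound is tight for all $k>2$. Zhao & Xia (2019) obtained analogous obstructions for partial rankings, again with matching positive results for two components. To our knowledge, the conjecture has remained open for every $k\ge3$.

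For larger $k$, the available guarantees are *generic*: they exclude a set of parameters of measure zero. This is a real restriction. Models with tied items, or with utilities that are linear in a few features, occupy a null set themselves. Moreover, a single non-identifiable pair rules out uniformly consistent estimation.

We treat all parameter values and prove the following.

- **The conjecture holds.** Mixtures of $k$ PL models are identifiable from complete rankings exactly when $m\ge2k$.
- **Partial rankings have the same threshold.** Top-$\ell$ lists identify the mixture exactly when $\ell\ge2k-1$. Rankings of $s$-item subsets do so exactly when $s\ge2k$.
- **Identification is stable.** For bounded utilities, the Wasserstein distance between mixing measures is at most a constant times the total variation distance raised to the power $1/(2k-1)$. The exponent is optimal, and the constant does not depend on $m$.
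- **The optimal rate is attained efficiently.** For fixed $k$ and every $m\ge2k$, a polynomial-time estimator has error $O((\log m/n)^{1/(4k-2)})$. Every estimator has worst-case error $\Omega(n^{-1/(4k-2)})$.

## 2 Related Work

**Identifiability of ranking mixtures.** The closest works are Zhao et al. (2016) and Zhao & Xia (2019), and the necessity of our thresholds is due to them. The former also prove generic identifiability for $m\ge6$ and $k\le\lfloor (m-2)/2\rfloor!$, using the tensor method of Allman et al. (2009). Zhang et al. (2022) prove generic identifiability for several two-component models. Chierichetti et al. (2018) and Tang (2020) study two components when only the winner of each slate is observed. Fang et al. (2026) survey this area. For Mallows mixtures, Liu & Moitra (2018) and Mao & Wu (2022) isolate components by combining several comparisons from one ranking. We do this as well. To reach the exact threshold, we use nested comparisons, each of which consumes only one item.

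**Estimation of finite mixtures.** Chen (1995) connected estimation rates to linear independence of the derivatives of the component densities. Heinrich & Kahn (2018) established the rate $n^{-1/(4k-2)}$ for one-dimensional parameters under a condition of this kind. Wu & Yang (2020) and Doss et al. (2023) developed comparisons between moments and Wasserstein distance for Gaussian mixtures. We use their comparison argument and the usual moment-matching lower bound. The new step is to show that rankings of only $2k$ items control the required moments.

## 3 Problem Setup

**Notation.** Let $[m]=\{1,\dots,m\}$. For a vector $z$ and an index set $T$, write $z_T$ for the subvector and $z(T)=\sum_{i\in T}z_i$. The norm $\|\cdot\|$ is the maximum norm, and $W$ is the associated 1-Wasserstein distance. Total variation distance is written $\mathrm{TV}$. Positive constants $c,C$ depend only on their subscripts and may change between occurrences.

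A PL model has weights $w_1,\dots,w_m>0$, normalized to sum to one. It gives a ranking $\pi$ the probability
$$
P_w(\pi)=\prod_{t=1}^m\frac{w_{\pi(t)}}{w_{\pi(t)}+\dots+w_{\pi(m)}}.
$$
Equivalently, draw independent exponential variables $E_i$ with rates proportional to $w_i$ and sort them in increasing order. We also parametrize the model by its utilities $\theta_i=\log(w_i/w_m)$, $i\in[m-1]$, and then write $P_\theta$.

Let $\mathcal M_k$ be the set of probability measures on $\mathbb R^{m-1}$ with at most $k$ atoms. For $B>0$, let $\mathcal M_{k,B}$ consist of those supported in $[-B,B]^{m-1}$. A mixing measure $\mu=\sum_r\alpha_r\delta_{\theta^r}$ defines the mixture $P_\mu=\sum_r\alpha_rP_{\theta^r}$.

Besides complete rankings, we consider two kinds of observation.

- A *top-$\ell$ list*, for $1\le\ell\le m-1$, is $(\pi(1),\dots,\pi(\ell))$. Its law is $P^{(\ell)}_\mu$. Taking $\ell=m-1$ gives the complete ranking.
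- An *$s$-way ranking*, for $2\le s\le m$, is the relative order of a specified set of $s$ items. The observer knows its law separately for each such set.

For $T\subseteq[m-1]$, let $\mu_T$ be the projection of $\mu$ onto the coordinates in $T$. By the exponential representation, the relative order of $T\cup\{m\}$ has law $P_{\mu_T}$.

## 4 Main Results

**Definition 1 (Identifiability).** The class $\mathcal M_k$ is identifiable from a kind of observation if any $\mu,\nu\in\mathcal M_k$ with the same observation laws are equal.

The difference $\mu-\nu$ has at most $2k$ atoms. It therefore suffices that the observation laws of any $2k$ distinct PL models be linearly independent.

**Theorem 1.** *Let $1\le\ell\le m-1$, and take at most $\ell+1$ distinct PL models on $m$ items.*

*(a) Their top-$\ell$ laws are linearly independent.*

*(b) There is a set of $\ell+1$ items on which their ranking laws are linearly independent.*

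*Consequently, $\mathcal M_k$ is identifiable from complete rankings if $m\ge2k$, from top-$\ell$ lists if $\ell\ge2k-1$, and from $s$-way rankings if $s\ge2k$.*

The statement about complete rankings is the conjecture of Zhao et al. (2016). As an example, three preference types are always determined by top-five lists, however large the catalogue is. The theorem also covers unequal orders: a mixture of $k$ models cannot coincide with a different mixture of $k'$ models when $k+k'\le m$. Since there are no exceptional parameters, these conclusions hold in every submodel.

### 4.1 Proof of Theorem 1

We first describe rational functions of the weights whose averages can be read from top-$\ell$ lists. We then show that these functions detect every signed measure with at most $\ell+1$ atoms.

*Step 1. Observable products.* Fix $S\subset[m]$ with $|S|=\ell$, and introduce variables $x=(x_i)_{i\in S}$. Let $\mathcal F_S$ be the finite set of functions
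$$
f(x)=\prod_{t\in J}\frac{x_{i_t}}{1-x_{i_1}-\dots-x_{i_{t-1}}},\tag{1}
$$
where $(i_1,\dots,i_\ell)$ is any ordering of $S$ and $J\subseteq[\ell]$. Put $\mathcal F_\emptyset=\{1\}$. The next lemma is the classical independence of record indicators (see Nevzorov, 2001).

**Lemma 1.** *For each $f\in\mathcal F_S$ there is an event $G_f$, determined by the top-$\ell$ list, such that $P_w(G_f)=f(w_S)$ for all $w$.*

*Proof.* Put $U_t=[m]\setminus\{i_1,\dots,i_{t-1}\}$, and let $G_t$ be the event that $i_t$ comes first among $U_t$. Its probability is $w_{i_t}/w(U_t)$, which is the $t$-th factor in (1). The first item of $U_t$ appears in the top $t$ positions, so $G_t$ is observed.

Let $M_t=\min_{j\in U_t}E_j$ for $t\le\ell+1$. The set $U_{\ell+1}$ is nonempty because $\ell<m$. The minimum of two independent exponentials is independent of which one attains it. Hence $M_t=\min(E_{i_t},M_{t+1})$ is independent of $G_t$, and both are functions of $(E_{i_t},M_{t+1})$. Downward induction on $t$ now shows that $M_t,G_t,\dots,G_\ell$ are mutually independent. Take $G_f=\bigcap_{t\in J}G_t$. ∎

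*Step 2. Detecting functionals of low rank.* Let $\mathcal R_S$ be the complex algebra of rational functions generated by
$$
x_i,\qquad \frac1{x_i},\qquad \frac1{1-x(I)}\qquad(i\in S,\ I\subseteq S).
$$
The *rank* of a linear functional $\Lambda$ on $\mathcal R_S$ is the rank of the bilinear form $(f,g)\mapsto\Lambda(fg)$. A linear combination of $p$ point evaluations has rank at most $p$. So does any pointwise limit of such combinations, a fact we use in Section 4.3. The following proposition is the core of the paper.

**Proposition 1.** *A linear functional on $\mathcal R_S$ that has rank at most $|S|+1$ and vanishes on $\mathcal F_S$ is zero.*

Appendix A proves this by induction on $|S|$. Each step multiplies the functional by an affine function of one comparison probability, chosen to lower the rank, and then discards the item used in that comparison. Discarding an item could make the remaining atoms cancel. We show that either some item can be discarded safely, or affine functions already detect the functional.

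To choose $S$ we use a standard maximum-volume argument, as in the barycentric spanners of Awerbuch & Kleinberg (2004).

**Lemma 2.** *Let $1\le\ell\le d$, and let $Z\subset\mathbb R^d$ have at most $\ell+1$ points. Some $T\subseteq[d]$ of size $\ell$ satisfies $\|z-z'\|\le\ell\|z_T-z'_T\|$ for all $z,z'\in Z$.*

*Proof.* The differences span a space of dimension $e\le\ell$, and we may assume $e\ge1$. Write a basis as the columns of a $d\times e$ matrix, and choose $e$ rows with the largest absolute determinant. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Enlarge the chosen set to size $\ell$. ∎

We now prove (a). Suppose that $\sum_rc_rP^{(\ell)}_{w^r}=0$. Lemma 2 gives $S\subseteq[m-1]$ of size $\ell$ on which the vectors $w^r$ are distinct. The functional $\Lambda(f)=\sum_rc_rf(w^r_S)$ has rank at most $\ell+1$, and it vanishes on $\mathcal F_S$ by Lemma 1. Thus $\Lambda=0$. Polynomials take arbitrary values at distinct points, so every $c_r$ is zero.

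For (b), Lemma 2 gives $T\subseteq[m-1]$ of size $\ell$ on which the utility vectors are distinct. Apply (a) to the $\ell+1$ items $T\cup\{m\}$. ∎

### 4.2 Tightness of the thresholds

The converse is known. We include a short version of the construction.

**Proposition 2** (Zhao et al., 2016; Zhao & Xia, 2019). *The class $\mathcal M_k$ is not identifiable from top-$\ell$ lists with $\ell\le2k-2$, or from $s$-way rankings with $s\le2k-1$. In particular, complete rankings do not suffice when $m\le2k-1$.*

*Proof.* Take weights proportional to $(t,1,\dots,1)$. Item 1 is absent from the first $j$ positions with probability $\prod_{i=1}^j\frac{m-i}{t+m-i}$. By symmetry among the other items, every top-$\ell$ probability has the form $p(t)/Q(t)$, where $Q(t)=\prod_{i=1}^\ell(t+m-i)$ and $\deg p\le\ell$.

Choose $0<t_1<\dots<t_{2k}$ and put $c_r=Q(t_r)/\prod_{r'\ne r}(t_r-t_{r'})$. A divided difference of order $2k-1$ annihilates polynomials of degree at most $2k-2$. Therefore $\sum_rc_rp(t_r)/Q(t_r)=0$ for all such $p$, including $p=Q$. The signs of the $c_r$ alternate, so their positive and negative parts, after normalization, give two different $k$-mixtures with the same law.

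For $s$-way rankings, use the coefficients obtained with $m=s$ and $\ell=s-1$. Sets containing item 1 then have equal laws under the two mixtures, and all other sets have uniform laws. ∎

### 4.3 Stability of identification

Because Proposition 1 applies to limits of signed measures, it gives bounds that hold uniformly as components merge or mixing weights vanish.

**Theorem 2.** *Let $m\ge2k$ and $\ell=2k-1$. For all $\mu,\nu\in\mathcal M_{k,B}$,*
$$
W(\mu,\nu)^{\ell}\le C_{k,B,m}\,\mathrm{TV}\big(P^{(\ell)}_\mu,P^{(\ell)}_\nu\big),\tag{2}
$$
$$
W(\mu,\nu)^{\ell}\le C_{k,B}\max_{|T|=\ell}\mathrm{TV}(P_{\mu_T},P_{\nu_T})\le C_{k,B}\,\mathrm{TV}(P_\mu,P_\nu).\tag{3}
$$
*The exponent $\ell$ cannot be decreased.*

The proof is in Appendix B. Proposition 1 also shows that the model is regular wherever its components are distinct.

**Corollary 1.** *If $m\ge2k$, the Fisher information of a complete ranking is nonsingular at every mixture with $k$ distinct components and positive mixing weights.*

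*Proof.* Take $S=[m-1]$ and $x^r=w^r_S$. Along a null direction $(\dot\alpha_r,\dot x^r)_r$ of the Fisher information, every ranking probability has derivative zero. By Lemma 1, the functional
$$
\Lambda(f)=\sum_r\Big(\dot\alpha_rf(x^r)+\alpha_r\langle\dot x^r,\nabla f(x^r)\rangle\Big)
$$
vanishes on $\mathcal F_S$. The value $\Lambda(fg)$ depends on $f$ only through the $2k$ numbers $f(x^r)$ and $\langle\dot x^r,\nabla f(x^r)\rangle$. So $\Lambda$ has rank at most $2k\le|S|+1$, and hence is zero. Polynomials take arbitrary values and gradients at distinct points, so the direction is zero. ∎

### 4.4 Optimal estimation

Suppose we observe $n$ independent complete rankings from $P_\mu$.

**Theorem 3.** *For every $m\ge2k$ and $n\ge1$,*
$$
c_{k,B}\,n^{-\frac1{4k-2}}\ \le\ \inf_{\hat\mu}\sup_{\mu\in\mathcal M_{k,B}}\mathbb E\,W(\hat\mu,\mu)\ \le\ C_{k,B}\Big(\frac{\log m}{n}\Big)^{\frac1{4k-2}}.
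$$
*For fixed $k$ and $B$, the upper bound is attained by an estimator that uses polynomially many real arithmetic operations in $m$ and $n$.*

The estimator fits a mixture to each set of $2k$ items containing item $m$, and then joins these fits. Appendix C contains the proof.

The theorem shows an abrupt transition. With $2k-1$ items, the worst-case error does not tend to zero, by Proposition 2 with all $t_r$ close to 1. With $2k$ items, it has order $n^{-1/(4k-2)}$, and no number of further items improves that exponent.

## 5 Conclusion and Discussion

We have determined how many items, or ranked positions, identify every mixture of $k$ PL models, together with the optimal dependence of the estimation error on the sample size. Three questions remain. First, the constant in Theorem 2 comes from compactness, so its dependence on $k$ and $B$ is not explicit, although the estimator does not need its value. Second, the bounds in Theorem 3 differ by a power of $\log m$. Third, Zhao & Xia (2019) show that top-$\ell$ lists combined with $s$-way rankings fail when $\ell+s\le2k-1$. We have settled each kind of observation separately, but not whether $\ell+s\ge2k$ suffices for the combination when $m\ge2k$.

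## Appendix A: Proof of Proposition 1

Let $\Lambda\ne0$ have rank at most $|S|+1$. We show by induction on $|S|$ that $\Lambda(f)\ne0$ for some $f\in\mathcal F_S$. If $S=\emptyset$, then $\mathcal R_S=\mathbb C$ and $\Lambda(1)\ne0$. Assume from now on that $S\ne\emptyset$.

*Step 1. The quotient algebra.* Put
$$
x_0=1-x(S),\qquad q_i=\frac{x_i}{1-x(S\setminus\{i\})}=\frac{x_i}{x_i+x_0}.
$$
Placing $i$ first or last in the ordering in (1) gives
$$
1,\,x_i\in\mathcal F_S,\qquad\text{and}\qquad f,\,q_if\in\mathcal F_S\ \text{ for all }f\in\mathcal F_{S\setminus\{i\}}.\tag{4}
$$

As is usual for moment matrices (Laurent, 2009), form the ideal $N=\{f:\Lambda(fg)=0\text{ for all }g\}$ and the algebra $A=\mathcal R_S/N$. Its dimension is the rank of $\Lambda$, so $1\le\dim A\le|S|+1$. The functional $\Lambda$ descends to $A$, where the form $\Lambda(fg)$ is nondegenerate. We use the same symbols for functions and their images in $A$. The elements $x_i$, $x_0$ and $x_i+x_0$ are invertible.

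Let $A_i$ be the image of $\mathcal R_{S\setminus\{i\}}$ in $A$. Call $i\in S$ *redundant* if $x_i\in A_i$. In a finite-dimensional algebra, the inverse of an element is a polynomial in that element. Thus the $x_j$, $j\in S$, generate $A$, and $A_i=A$ whenever $i$ is redundant.

*Step 2. The induction step.* One of the following three cases holds.

**Case 1: no index is redundant.** A nontrivial linear relation among $1$ and the $x_i$, $i\in S$, would make some index redundant. These $|S|+1$ elements are therefore independent, so they form a basis of $A$. The functional $\Lambda$ is nonzero on one of them, and all of them belong to $\mathcal F_S$ by (4).

**Case 2: some redundant $i$ has $q_i\notin\mathbb C\cdot1$ in $A$.** Let $a\in\mathbb C$ be an eigenvalue of multiplication by $q_i$ on $A$. Define
$$
\Lambda'(f)=\Lambda\big((q_i-a)f\big),\qquad f\in\mathcal R_{S\setminus\{i\}}.
$$
Since $q_i-a\ne0$ in $A$, nondegeneracy gives $g\in A$ with $\Lambda((q_i-a)g)\ne0$. Since $A_i=A$, it follows that $\Lambda'\ne0$.

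The bilinear form of $\Lambda'$ is pulled back from the form $\Lambda((q_i-a)fg)$ on $A$. An eigenvector for $a$ lies in the kernel of the latter form. Hence
$$
\operatorname{rank}\Lambda'\le\dim A-1\le|S\setminus\{i\}|+1.
$$
By induction, some $f\in\mathcal F_{S\setminus\{i\}}$ satisfies $\Lambda(q_if)-a\Lambda(f)\ne0$. So $\Lambda$ is nonzero on $q_if$ or on $f$, and both belong to $\mathcal F_S$ by (4).

**Case 3: some index $i$ is redundant, and $q_j$ is a scalar in $A$ for every redundant $j$.** If $q_j$ equals a scalar $b$, then $(1-b)x_j=bx_0$. Invertibility of $x_j$ and $x_0$ rules out $b=0$ and $b=1$. Thus $x_j$ and $x_0$ are nonzero scalar multiples of each other for every redundant $j$.

In particular, $x_0$ is a multiple of $x_i$. For every $j\in S\setminus\{i\}$ we therefore have $x_0\in A_j$, and
$$
x_j=1-x_0-x(S\setminus\{j\})\in A_j.
$$
All indices are thus redundant, and every $x_j$ is a multiple of $x_0$. The identity $1=x_0+x(S)$ now shows that $x_0$, and hence every $x_j$, is a scalar. So $A=\mathbb C$ and $\Lambda(1)\ne0$. ∎

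## Appendix B: Proof of Theorem 2

We use one fact about interpolation. Let $\varphi$ be smooth on a compact interval $I$. Its interpolating polynomial at any set of at most $\ell+1$ distinct nodes in $I$ has degree at most $\ell$, with coefficients bounded in absolute value by
$$
C_{\ell,I}\max_{0\le j\le\ell}\ \sup_I|\varphi^{(j)}|.\tag{5}
$$
This follows from Newton's formula and the mean value theorem for divided differences. The bound does not depend on the spacing of the nodes.

For a finitely supported signed measure $\sigma$, write $\sigma(f)=\int f\,d\sigma$. Let $|\sigma|_\ell$ be the largest value of $|\sigma(x^\gamma)|$ over monomials $x^\gamma$ of degree at most $\ell$.

**Lemma 3.** *Let $|S|=\ell$, $\eta>0$, and $K=\{x\in\mathbb R^S:\ x_i\ge\eta\text{ for all }i,\ 1-x(S)\ge\eta\}$. Every signed measure $\sigma$ on $K$ with at most $\ell+1$ atoms satisfies*
$$
|\sigma|_\ell\le C_{\ell,\eta}\max_{f\in\mathcal F_S}|\sigma(f)|.
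$$

*Proof.* Call a function $g:K\to\mathbb C$ *tame* if there is a constant $C_g$ with the following property. On every set of at most $\ell+1$ points of $K$, the function $g$ agrees with a polynomial of degree at most $\ell$ whose coefficients are bounded by $C_g$.

Tame functions form a vector space. By (5), this space contains $\varphi(\langle v,x\rangle)$ whenever $\varphi$ is smooth on the interval $\langle v,K\rangle$. It therefore contains the generators of $\mathcal R_S$. It also contains all polynomials, because powers of linear forms span them.

A product of two tame functions agrees on each such set with a polynomial of degree at most $2\ell$ with uniformly bounded coefficients. Each monomial is tame, so the product is tame. Thus every $g\in\mathcal R_S$ is tame, and, after enlarging $C_g$,
$$
|\sigma(g)|\le C_g|\sigma|_\ell\tag{6}
$$
for all $\sigma$ as in the lemma.

Suppose the lemma fails. Then there are such measures $\sigma_t$ with $|\sigma_t|_\ell=1$ and $\sigma_t(f)\to0$ for all $f\in\mathcal F_S$. The algebra $\mathcal R_S$ has a countable spanning set. By (6) and a diagonal argument, a subsequence converges pointwise on $\mathcal R_S$ to a linear functional $\Lambda$.

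This functional is nonzero, because the normalization involves only finitely many monomials. Every $(\ell+2)\times(\ell+2)$ determinant $\det[\sigma_t(f_ag_b)]_{a,b}$ vanishes, so the same holds in the limit, and $\Lambda$ has rank at most $\ell+1$. Finally, $\Lambda$ vanishes on $\mathcal F_S$. This contradicts Proposition 1. ∎

The next lemma is the moment comparison of Wu & Yang (2020) and Doss et al. (2023). We prove the form that we need. Here and below we use that any coupling of the images of two finitely supported measures lifts to a coupling of the measures.

**Lemma 4.** *Let $\ell=2k-1$. Probability measures $\mu,\nu$ on $[0,1]^\ell$ with at most $k$ atoms each satisfy $W(\mu,\nu)^\ell\le C_k|\mu-\nu|_\ell$.*

*Proof.* There are at most $k^2$ differences $z$ between an atom of $\mu$ and an atom of $\nu$. A union bound for a uniformly random direction gives a Euclidean unit vector $v$ with $|\langle v,z\rangle|\ge c_k\|z\|$ for all of them. Let $\mu',\nu'$ be the images of $\mu,\nu$ under $x\mapsto\langle v,x\rangle$. They are supported in $[-\sqrt\ell,\sqrt\ell]$ and satisfy
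$$
W(\mu,\nu)\le C_kW(\mu',\nu'),\qquad|\mu'-\nu'|_\ell\le C_k|\mu-\nu|_\ell.
$$

List their atoms as $y_1<\dots<y_p$, where $p\le\ell+1$. Put $h_j=y_{j+1}-y_j$ and $F_j=(\mu'-\nu')((-\infty,y_j])$, so that $W(\mu',\nu')=\sum_{j<p}|F_j|h_j$.

Fix a smooth function $\psi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Applying (5) to $\psi((y-y_j)/h_j)$ at the nodes $y_1,\dots,y_p$ gives $|F_j|\le C_kh_j^{-\ell}|\mu'-\nu'|_\ell$. Since $|F_j|\le1$,
$$
(|F_j|h_j)^\ell\le|F_j|h_j^\ell\le C_k|\mu'-\nu'|_\ell.
$$
Take $\ell$-th roots and sum over $j$. ∎

*Proof of (2).* All weights are at least $\eta=e^{-2B}/m$, so $\|\theta-\theta'\|\le(m/\eta)\|w_{[m-1]}-w'_{[m-1]}\|$. Apply Lemma 2 to the vectors $w_{[m-1]}$ of the atoms of $\mu$ and $\nu$, obtaining $S\subseteq[m-1]$ of size $\ell$. The images $\bar\mu,\bar\nu$ under $\theta\mapsto w_S$ are supported in $K$ and satisfy $W(\mu,\nu)\le(m\ell/\eta)W(\bar\mu,\bar\nu)$. Lemmas 4, 3 and 1, in that order, give
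$$
W(\bar\mu,\bar\nu)^\ell\le C_{k,\eta}\max_{f\in\mathcal F_S}|P_\mu(G_f)-P_\nu(G_f)|\le C_{k,\eta}\,\mathrm{TV}\big(P^{(\ell)}_\mu,P^{(\ell)}_\nu\big).
$$

*Proof of (3).* Lemma 2, applied to the utility vectors, gives
$$
\max_{|T|=\ell}W(\mu_T,\nu_T)\le W(\mu,\nu)\le\ell\max_{|T|=\ell}W(\mu_T,\nu_T).\tag{7}
$$
Apply (2) to the $2k$ items $T\cup\{m\}$ for each $T$. The last inequality in (3) is data processing. Optimality of the exponent is shown in Step 3 of Appendix C. ∎

## Appendix C: Proof of Theorem 3

Put $\ell=2k-1$. Throughout, $T$ ranges over subsets of $[m-1]$ of size $\ell$.

*Step 1. Estimates on $2k$ items.* Let $\hat P_T$ be the empirical law of the relative order of $T\cup\{m\}$, and let $\varepsilon=\max_T\mathrm{TV}(\hat P_T,P_{\mu_T})$. These laws involve at most $(2k)!\,m^\ell$ frequencies. Hoeffding's inequality and a union bound give $\mathbb E\varepsilon\le C_k\sqrt{\log m/n}$.

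Consider the probability measures on $[-B,B]^T$ with at most $k$ atoms, whose masses are multiples of $1/n$ and whose atoms have coordinates in $(B/n)\mathbb Z$. There are at most $(2n+1)^{2k^2}$ of them. Let $\hat\mu^T$ minimize $\mathrm{TV}(P_\nu,\hat P_T)$ over this grid.

The ranking probabilities are Lipschitz in the masses and atoms, so $\mathrm{TV}(P_{\hat\mu^T},P_{\mu_T})\le2\varepsilon+C_{k,B}/n$. Define $\Delta=\max_TW(\hat\mu^T,\mu_T)$. Theorem 2 on $2k$ items and Jensen's inequality give
$$
\mathbb E\Delta\le C_{k,B}(\log m/n)^{1/(2\ell)}.\tag{8}
$$

*Step 2. Joining the estimates.* For each $S\subset[m-1]$ of size $\ell-1$, construct a candidate $\nu^S$ as follows.

1. Choose $j_0\in[m-1]\setminus S$. Write the projection of $\hat\mu^{S\cup\{j_0\}}$ onto $S$ as $\sum_r\beta_r\delta_{a^r}$, with all $\beta_r>0$.
2. For each $j\in[m-1]\setminus S$, optimally couple this measure with $\hat\mu^{S\cup\{j\}}$ under the cost $\|a-b_S\|$.
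3. Extend each $a^r$ by giving it the $j$-th coordinate of the atom that receives the most mass from $a^r$ in this coupling. Keep the masses $\beta_r$.

Output the candidate $\hat\mu$ that minimizes $D(\nu)=\max_TW(\nu_T,\hat\mu^T)$. For fixed $k$, both steps use polynomially many operations.

We claim that some candidate is within $7k^3\Delta$ of $\mu$. By Lemma 2, there is a set $S$ of size $\ell-1$ such that $\|\theta-\theta'\|\le k\|\theta_S-\theta'_S\|$ for all atoms $\theta,\theta'$ of $\mu$. Indeed, $k-1$ coordinates suffice and we may add more. For $k=1$, take $S=\emptyset$.

Let $\theta^{(r)}$ be an atom of $\mu$ nearest to $a^r$ on $S$. Since $\sum_r\beta_r\delta_{a^r}$ is within $\Delta$ of $\mu_S$,
$$
\sum_r\beta_r\|a^r-\theta^{(r)}_S\|\le\Delta.\tag{9}
$$
Fix $r$ and $j\notin S$, and let $b$ be the atom selected in item 3. The coupling costs at most $2\Delta$ and sends mass at least $\beta_r/k$ from $a^r$ to $b$. Hence $\|a^r-b_S\|\le2k\Delta/\beta_r$. The atom $b$ has mass at least $\beta_r/k$, so some atom $\theta'$ of $\mu$ satisfies $\|b-\theta'_{S\cup\{j\}}\|\le k\Delta/\beta_r$.

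Together with (9), these bounds give $\|\theta'_S-\theta^{(r)}_S\|\le4k\Delta/\beta_r$. By the choice of $S$,
$$
|b_j-\theta^{(r)}_j|\le|b_j-\theta'_j|+\|\theta'-\theta^{(r)}\|\le5k^2\Delta/\beta_r.
$$
Thus $\mu'=\sum_r\beta_r\delta_{\theta^{(r)}}$ satisfies $W(\nu^S,\mu')\le5k^3\Delta$. Both $\mu'$ and $\mu$ are supported on the atoms of $\mu$, so (9) also gives $W(\mu',\mu)\le kW(\mu'_S,\mu_S)\le2k\Delta$. This proves the claim.

It follows that $D(\hat\mu)\le D(\nu^S)\le8k^3\Delta$. By (7),
$$
W(\hat\mu,\mu)\le\ell\,\big(D(\hat\mu)+\Delta\big)\le18k^4\Delta.
$$
With (8), this proves the upper bound.

*Step 3. The lower bound.* Let $0<h\le\min(B,1/2)/\ell$. For $j=0,\dots,\ell$, take the model with exponential rates $(1+jh,1,\dots,1)$ and give it mass $2^{1-\ell}\binom\ell j$. Let $\mu$ use the even indices and $\nu$ the odd ones. Both lie in $\mathcal M_{k,B}$, and $W(\mu,\nu)\ge2h/3$.

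Only the law of $E_1$ differs between the two mixtures. Denote its densities by $p_\mu$ and $p_\nu$. Their difference is $\pm2^{1-\ell}$ times an $\ell$-th finite difference of $\lambda\mapsto\lambda e^{-\lambda u}$ within $[1,3/2]$. Hence, for $u>0$,
$$
|p_\mu(u)-p_\nu(u)|\le h^\ell(2u^\ell+\ell u^{\ell-1})e^{-u},\qquad p_\nu(u)\ge e^{-3u/2}.
$$
Integration and data processing give $\chi^2(P_\mu\,\|\,P_\nu)\le C_kh^{2\ell}$. In particular, $\mathrm{TV}(P_\mu,P_\nu)\le C_kh^\ell$. Letting $h\to0$ shows that the exponent in Theorem 2 is optimal.

Finally, take $h=c_{k,B}\,n^{-1/(2\ell)}$ with a sufficiently small constant. The $\chi^2$ divergence between the laws of the $n$ rankings is at most $(1+C_kh^{2\ell})^n-1\le1$, so their total variation distance is at most $1/2$. Le Cam's two-point argument gives, for every estimator,
$$
\mathbb E_\mu W(\hat\mu,\mu)+\mathbb E_\nu W(\hat\mu,\nu)\ge\tfrac12W(\mu,\nu)\ge h/3.
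$$
Since $2\ell=4k-2$, the lower bound follows. ∎
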